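# Limits of node-independent regularity for Hermite kernel surrogate models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regularity kernel interpolants retain uniformly in their nodes. The question arises in the convergence analysis of the Hermite kernel trust-region method of Ullmann, Ehring, Herkert and Haasdonk. We interpolate derivatives up to order $m$ with a kernel whose native space is $H^{\nu+N/2}(\mathbb R^N)$. For $N\ge2$ and $\nu>m+1$, we prove that no nonzero target, however smooth, has interpolants that are uniformly bounded in a Hölder norm of order $t>\nu$. For $t\le\lfloor\nu\rfloor+1$, a bounded number of nodes with separation $h$ forces growth of order $h^{\nu-t}$, and this order is exact for translation invariant kernels. For Hermite interpolation with the quadratic Matérn kernel or the second-order Wendland kernel and $N\ge2$, four nodes show that the uniform Hölder exponent of the surrogate Hessian is exactly $1/2$. We also show that the kernel hypothesis under which the above authors state a uniform Lipschitz bound for the gradient yields the Hölder exponent $1/2$ and no larger one.

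## 1 Introduction

When an objective function is expensive to evaluate, optimization methods often replace it by a surrogate built from earlier evaluations. Their convergence theory requires smoothness constants of the surrogate that do not deteriorate as data are added. For interpolating surrogates this is delicate, because the nodes are produced by the optimizer and may cluster or line up.

Ullmann, Ehring, Herkert and Haasdonk [1] use Hermite kernel interpolants in a trust-region method. Their Theorem 2.3 states that the gradient of the interpolant has a Lipschitz constant independent of the nodes, and this supplies a hypothesis of their convergence theorem. We ask how far such a statement can be improved. Let $\Pi_Xf$ interpolate the derivatives of $f$ up to order $m$ on $X$, and let $\Lambda^t$ be the Hölder space of order $t$. For which $t$ and $f$ do we have

$$\sup_{X\text{ finite}}\|\Pi_Xf\|_{\Lambda^t}<\infty\,? \tag{1.1}$$

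If the native space is $H^{\nu+N/2}(\mathbb R^N)$, Sobolev embedding gives (1.1) for $t<\nu$, and also for $t=\nu$ if $\nu\notin\mathbb N$. For a translation invariant kernel, however, each single interpolant lies in $\Lambda^t$ for all $t<2\nu-m$. One may therefore hope that smooth targets allow a larger exponent.

Earlier results support this hope. Smoother targets are approximated at higher rates [2, 3]. For quasi-uniform nodes, Bernstein inequalities [4] lead to convergence in norms stronger than the native one [5, 6]; see [7] for inverse and saturation theorems. Some gains need no condition on the geometry. By Shadrin's theorem [8], univariate spline interpolation of degree $2s-1$ is stable in $W^s_\infty$ on arbitrary knots. Mayboroda and Maz'ya [9] gain half a derivative over Sobolev embedding for polyharmonic Dirichlet problems in arbitrary bounded domains, when the dimension is odd and below the order of the operator.

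We contribute the following results.

1. For $N\ge2$ and $\nu>m+1$, the bound (1.1) with some $t>\nu$ forces $f=0$. If the kernel is translation invariant, then every nonzero $f$ in the native space satisfies
$$\sup_{X\ h\text{-separated}}\|\Pi_Xf\|_{\Lambda^t}\asymp h^{\nu-t}\qquad(h\to0),\qquad \nu<t\le\lfloor\nu\rfloor+1,$$
with constants depending on $f$ (Theorem 3.6 and Corollary 3.7). Each single target thus attains the worst-case order of the whole unit ball.
2. Under the same conditions on $N$ and $\nu$, the interpolants are unbounded in every $\Lambda^t$, $t>\nu$, along a Baire generic sequence of nodes in any ball where $f\not\equiv0$ (Corollary 3.8). Neither condition can be omitted from Theorem 3.6 (Theorem 4.2).
3. The hypothesis of [1, Theorem 2.3] gives the uniform Hölder exponent $1/2$ for the gradient. No larger exponent holds, even for a radial $C^3$ kernel, an entire target and two nodes (Theorems 2.1 and 4.1). The Lipschitz property remains true for the three kernels used in [1].

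We are not aware of an earlier lower bound of the first kind for individual targets. Two ingredients have precedents. The critical role of nearly collinear points is known from Sobolev extension theory [10]. Differentiating an interpolation error with respect to the nodes is the computation behind the optimality conditions of $\mathcal H_2$ model reduction [11].

Section 2 collects the background and the upper bounds, and Section 3 proves the lower bound. Examples follow in Section 4, and Section 5 concludes.

## 2 Background on Hermite kernel interpolation

Let $k$ be a strictly positive definite kernel on $\mathbb R^N$ with native space $\mathcal H$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$; see [12]. The *$m$-jet* of $v$ at $x$ is the tuple $(\partial^av(x))_{|a|\le m}$. Suppose that these functionals are continuous on $\mathcal H$. For a finite set $X$, put

$$\mathcal N(X):=\{v\in\mathcal H:\text{the $m$-jet of $v$ vanishes on }X\},\qquad V(X):=\mathcal N(X)^\perp .$$

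The interpolant $\Pi_Xf$ is the orthogonal projection of $f$ onto $V(X)$. The residual $u_X:=f-\Pi_Xf$ is the orthogonal projection of $f$ onto $\mathcal N(X)$. Lagrange interpolation is the case $m=0$, and [1] treats $m=1$. Restricting the kernel to a parameter set that contains $X$ does not change the interpolant there.

A set is *$h$-separated* if distinct points have distance at least $h$. For $t=j+\alpha$ with $j\in\mathbb N_0$ and $0<\alpha\le1$, we write $\Lambda^t:=C^{j,\alpha}$. A norm is $+\infty$ for functions outside its space. The polynomials of degree at most $j$ form the space $\mathbb P_j$.

**Theorem 2.1** (Hölder continuity of the gradient). *Let $m=1$ and $k\in C^2(\mathbb R^N\times\mathbb R^N)$. Assume that $K_l(x,y):=\partial_{x_l}\partial_{y_l}k(x,y)$ is $L$-Lipschitz in $y$ for all $x$ and $l$. Then, for all $f\in\mathcal H$ and all finite $X$,*

$$|\nabla\Pi_Xf(x)-\nabla\Pi_Xf(y)|\le\sqrt{2NL}\,\|f\|\,|x-y|^{1/2}.$$

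*Proof.* The squared norm of the functional $v\mapsto\partial_lv(x)-\partial_lv(y)$ equals
$$K_l(x,x)-K_l(x,y)+K_l(y,y)-K_l(y,x)\le2L|x-y|.$$
Apply the functional to $\Pi_Xf$, use $\|\Pi_Xf\|\le\|f\|$, and sum over $l$. ∎

This is the argument of [1]. There the four-term expression is squared once too often, between (2.17) and (2.18), which produces the exponent one.

**Definition 2.2** (Sobolev kernels). Let $\nu>m$ and $s:=\nu+N/2$. We call $k$ a *Sobolev kernel of smoothness $\nu$* if $\mathcal H=H^s(\mathbb R^N)$ with equivalent norms. We call it *translation invariant* if moreover $k(x,y)=\Phi(x-y)$ with $\Phi\in L^1$ and $\widehat\Phi(\xi)\asymp(1+|\xi|^2)^{-s}$.

The Matérn kernel, for which $\widehat\Phi$ is a multiple of $(1+|\xi|^2)^{-s}$, is the standard example. Until the end of Section 3, $k$ is a Sobolev kernel, and

$$n:=\lceil\nu\rceil-1,\qquad d:=\lfloor\nu\rfloor .$$

Derivatives of order at most $n$ are continuous functionals on $\mathcal H$. By dominated convergence on the Fourier side, the representer of $v\mapsto\partial^av(y)$ is a continuous $\mathcal H$-valued function of $y$ for $|a|\le n$. It is continuously differentiable for $|a|\le n-1$.

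**Lemma 2.3** (Approximation and bump functions).

*(a) If the $n$-jet of $v\in\mathcal H$ vanishes at $x_0$, then $v$ is a limit of functions in $C_c^\infty(\mathbb R^N\setminus\{x_0\})$. If also $v\in\mathcal N(Z)$ with $x_0\notin Z$, then $v$ is a limit of functions in $\mathcal N(Z)$ that vanish near $x_0$.*

*(b) Let $X$ be finite and $h$-separated, $h\le1$. For any numbers $c_{x,a}$ with $x\in X$ and $|a|\le m$, there is a smooth $\varphi$ supported within distance $h/2$ of $X$ such that*
$$h^{|a|}\partial^a\varphi(x)=c_{x,a},\qquad\|\varphi\|\le Ch^{-\nu}\Big(\sum c_{x,a}^2\Big)^{1/2}.$$

*Proof.* (a) A functional in $H^{-s}$ that annihilates $C_c^\infty(\mathbb R^N\setminus\{x_0\})$ is a combination of derivatives of $\delta_{x_0}$. Membership in $H^{-s}$ forces their orders to be less than $\nu$. The functional therefore annihilates $v$, and the Hahn–Banach theorem gives approximants $v_j$. For the second claim use $\psi v_j+(1-\psi)v$, where $\psi\in C_c^\infty$ equals one near $x_0$ and zero near $Z$.

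(b) Let $\psi\in C_c^\infty(B(0,1/2))$ equal one near $0$, put $\psi_a(y):=\psi(y)y^a/a!$, and take $\varphi:=\sum c_{x,a}\psi_a((\cdot-x)/h)$. Different nodes give disjoint supports, so $\|\varphi\|_{H^j}\le Ch^{N/2-j}|c|$ for integers $j\ge0$. Logarithmic convexity of Sobolev norms gives the order $s$. ∎

In particular, the interpolation functionals are linearly independent.

To measure roughness at scale $h\le1$ near the origin, fix $R\ge1$ and set

$$\|v\|_{(h)}:=\max_{|a|\le n}\ \sup_{|x|\le Rh}h^{|a|-\nu}|\partial^av(x)|,\qquad \operatorname{osc}_h(v):=\inf_{p\in\mathbb P_d}\|v-p\|_{(h)} .$$

**Lemma 2.4** (Local polynomial approximation). *For $v\in\mathcal H$ we have $\operatorname{osc}_h(v)\le C\|v\|$, and $\operatorname{osc}_h(v)\to0$ as $h\to0$. If the ball $B$ contains $\overline{B(0,Rh)}$, then*

$$\operatorname{osc}_h(v)\le Ch^{t-\nu}\|v\|_{\Lambda^t(B)},\qquad\nu<t\le d+1. \tag{2.1}$$

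*Proof.* Taylor's theorem gives (2.1). Let $v^\flat$ be the part of $v$ with frequencies $|\xi|\le1/h$. The Cauchy–Schwarz inequality yields
$$\|\partial^a(v-v^\flat)\|_\infty\le Ch^{\nu-|a|}\|v\|\quad(|a|\le n),\qquad \|\partial^av^\flat\|_\infty\le Ch^{\nu-d-1}\|v\|\quad(|a|=d+1).$$
The Taylor polynomial of $v^\flat$ of degree $d$ thus gives $\operatorname{osc}_h(v)\le C\|v\|$. The limit follows from this bound, (2.1) and the density of $C_c^\infty$. ∎

The next estimate is a Hermite version of the Bernstein inequalities in [4, 5, 7].

**Theorem 2.5** (Upper bound for separated nodes). *Let $k$ be translation invariant, and let $X$ be finite and $h$-separated, $h\le1$. For $0<\theta<\nu-m$ and $\nu<t<2\nu-m$,*

$$\|\Pi_Xf\|_{H^{s+\theta}}\le Ch^{-\theta}\|f\|,\qquad\|\Pi_Xf\|_{\Lambda^t(\mathbb R^N)}\le Ch^{\nu-t}\|f\|,$$

*where $C$ is independent of $X$, $h$ and $f\in\mathcal H$.*

*Proof.* See Appendix A. ∎

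## 3 A lower bound for every target function

We first find a point and a line such that interpolation on short pieces of the line leaves some transversal derivative of $f$ incorrect. We then place nodes slightly off that line. At a critical displacement, the interpolant meets the new conditions through a narrow bump, while the transversal derivative stays incorrect.

### 3.1 Assumptions on the interpolation problem

**Assumption 3.1** (Assumptions on $N$, $k$ and $f$).

(a) *The dimension satisfies $N\ge2$.* This provides a transversal direction.

(b) *The kernel is a Sobolev kernel of smoothness $\nu>m+1$.* Thus $n\ge m+1$, so the native space controls more derivatives than are interpolated. Translation invariance is not required.

(c) *We are given $f\in\mathcal H$, an open ball $B$ and a finite set $Z$ such that $u_Z\not\equiv0$ on $B$.* The set $Z$ represents data that have already been collected. For $Z=\emptyset$ the condition says that $f\not\equiv0$ on $B$.

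### 3.2 Choice of a point and a line

**Lemma 3.2** (An unmatched derivative). *Under Assumption 3.1, there are a set $Z'$, obtained from $Z$ by adding at most one point of $B$, and a point $x_0\in B\setminus Z'$ such that the $n$-jet of $u_{Z'\cup\{x_0\}}$ at $x_0$ is nonzero.*

*Proof.* Suppose that all these jets vanish. Fix $x\in B\setminus Z$ and put $X:=Z\cup\{x\}$. For $y\in B\setminus X$, write
$$u_{X\cup\{y\}}=f-\sum_ic_i(y)r_i(y),$$
where the $r_i(y)$ represent the interpolation functionals. They are linearly independent and $C^1$ in $y$, so the coefficients are $C^1$ as well. The residual is orthogonal to every $r_i(y)$. Denoting the coefficients that belong to the node $y$ by $c_a(y)$, we obtain

$$\frac{\partial}{\partial y_l}\|u_{X\cup\{y\}}\|^2=-2\sum_{|a|\le m}c_a(y)\,\big(\partial^{a+e_l}u_{X\cup\{y\}}\big)(y)=0,$$

because $m+1\le n$. The set $B\setminus X$ is connected, so $\|u_{X\cup\{y\}}\|$ is constant on it.

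The function $u_{X\cup\{y\}}$ is the projection of $u_X$ onto $\mathcal N(X\cup\{y\})$. Since the $n$-jet of $u_X$ vanishes at $x$, Lemma 2.3(a) shows that the distance of $u_X$ from this subspace tends to zero as $y\to x$. The constant therefore equals $\|u_X\|$. Hence $u_{X\cup\{y\}}=u_X$ for all $y\in B\setminus X$, and in particular $u_X=0$ on $B$.

As $x$ was arbitrary, distinct points $x,y\in B\setminus Z$ satisfy
$$\Pi_{Z\cup\{x\}}f=\Pi_{Z\cup\{x,y\}}f=\Pi_{Z\cup\{y\}}f .$$
By linear independence this function lies in $V(Z)$, so it equals $\Pi_Zf$. Thus $u_Z=u_X=0$ on $B$, a contradiction. ∎

Rigid motions preserve the class of Sobolev kernels, so we may take $x_0=0$. Let $Tv$ be the Taylor polynomial of $v$ of degree $n$ at $0$. For a unit vector $e$, let $\mathcal I_e$ consist of the polynomials in $\mathbb P_n$ whose $m$-jet vanishes on the line $\mathbb Re$. Define the closed subspace

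$$\mathcal N_e:=\{v\in\mathcal N(Z'):Tv\in\mathcal I_e\}.$$

**Lemma 3.3** (A suitable line). *For some $e$, the projection $w$ of $f$ onto $\mathcal N_e$ satisfies $Tw\ne0$.*

*Proof.* Put $\mathcal N_*:=\{v\in\mathcal N(Z'):Tv=0\}$, so that $\mathcal N_*\subset\mathcal N_e\subset\mathcal N(Z'\cup\{0\})$. The powers $(\omega\cdot x)^j$ with $m<j\le n$ span the polynomials in $\mathbb P_n$ with vanishing $m$-jet at $0$. Each such power lies in $\mathcal I_e$ for $e\perp\omega$. Since $T$ maps $\mathcal N(Z')$ onto $\mathbb P_n$, the spaces $\mathcal N_e$ span $\mathcal N(Z'\cup\{0\})$.

If the claim failed, the projection of $f$ onto each $\mathcal N_e$ would equal its projection $u_*$ onto $\mathcal N_*$. Then $f-u_*$ would be orthogonal to $\mathcal N(Z'\cup\{0\})$. This gives $u_{Z'\cup\{0\}}=u_*$, contrary to Lemma 3.2. ∎

### 3.3 The collapsing cluster

Rotate the coordinates so that $e=e_1$, and write $x=(x_1,x')$ and $b=(b_1,b')$. The space $\mathcal I_{e_1}$ is spanned by the monomials $x^b$ with $|b|\le n$ and $|b'|>m$. Write $Tw=\sum w_bx^b$ and set

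$$\kappa:=\max_{w_b\ne0}\frac{\nu-|b|}{|b'|-m}>0. \tag{3.1}$$

Let $\beta$ be a multi-index attaining the maximum.

If $\nu<m+2$, then $n=d=m+1$, and $Tw$ is a nonzero homogeneous polynomial of degree $m+1$ in $x'$. In this case we choose the transversal coordinates so that $Tw(e_N)\ne0$, and we take $\beta=(m+1)e_N$.

**Definition 3.4** (Cluster). If $\nu<m+2$, let $Y:=\{0,e_1,2e_1+e_N\}$. Otherwise let $Y$ be a set of $\binom{N+d}{N}$ points that is unisolvent for $\mathbb P_d$ and whose first coordinates are $1$-separated; a dilated generic set has these properties. Choose $R\ge\max_{y\in Y}|y|$. For $h,\varepsilon\in(0,1]$, put

$$\tau:=\varepsilon h^\kappa,\qquad Y_h:=\{(hy_1,h\tau y'):y\in Y\},\qquad X_h:=Z'\cup Y_h .$$

For small $h$, the set $X_h$ is $h$-separated and $\overline{B(0,Rh)}\subset B$. We use the notation

$$|v|_h:=\max_{x\in Y_h,\ |a|\le m}h^{|a|-\nu}|\partial^av(x)|\le\|v\|_{(h)},\qquad \omega_b:=h^{|b|-\nu}\tau^{\max\{|b'|-m,\,0\}} .$$

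The choice (3.1) ensures that

$$\omega_b\le\varepsilon\ \text{ whenever }w_b\ne0,\qquad\omega_\beta=\varepsilon^{|\beta'|-m}. \tag{3.2}$$

**Lemma 3.5** (Polynomials on the cluster). *There is a constant $C$, independent of $h$ and $\varepsilon$, such that every $p=\sum p_bx^b\in\mathbb P_d$ satisfies*

$$|p|_h\le C\max_b|p_b|\,\omega_b, \tag{3.3}$$

$$|p_b|\,\omega_b\le C|p|_h\qquad\text{if }|b'|\le m\text{ or }b=\beta. \tag{3.4}$$

*Proof.* For fixed $a$, the polynomial $y\mapsto h^{|a|-\nu}(\partial^ap)(hy_1,h\tau y')$ has the coefficients
$$\frac{b!}{(b-a)!}\,p_b\,h^{|b|-\nu}\tau^{|b'|-|a'|},\qquad b\ge a.$$
Over all $a\le b$ with $|a|\le m$, the smallest value of $|b'|-|a'|$ is $\max\{|b'|-m,0\}$. Since $\tau\le1$, this proves (3.3). If $Y$ is unisolvent, the coefficients are bounded by the values on $Y$, which proves (3.4).

It remains to prove (3.4) for the three-point set, where $d=m+1$. For $|b|\le m$, use the node $0$. For $|a|=m$ the polynomial $q:=\partial^ap$ is affine, so
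$$h\,\partial_1q=q(he_1)-q(0),\qquad h\tau\,\partial_Nq=q(2he_1+h\tau e_N)-2q(he_1)+q(0).$$
The first identity covers $|b|=m+1$ with $|b'|\le m$. The second, with $a=me_N$, covers $b=\beta$. ∎

### 3.4 Growth analysis

**Theorem 3.6** (Lower bound for every target). *Let Assumption 3.1 hold. For all sufficiently small $h$ there is an $h$-separated set $X_h$ with $Z\subset X_h\subset Z\cup B$ such that*

$$\|\Pi_{X_h}f\|_{\Lambda^t(B)}\ge c\,h^{\nu-t}\quad(\nu<t\le d+1),\qquad \|\Pi_{X_h}f\|_{H^{s+\theta}}\ge c_\theta\,h^{-\theta}\quad(\theta>0).$$

*The constants are positive and independent of $h$. The set $X_h\setminus Z$ has at most $1+\binom{N+d}{N}$ points, and at most four points if $\nu<m+2$.*

*Proof.* Take $X_h$ from Definition 3.4. Let $Q_h$ be the orthogonal projection onto $\mathcal N(X_h)$, and put $u_h:=Q_hf$. Constants $C$ may depend on $w$, but not on $h$ or $\varepsilon$.

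*Step 1: $\limsup_{h\to0}\|Q_hw-w\|\le C\varepsilon$.* Let $\psi\in C_c^\infty$ equal one near $0$ and zero near $Z'$. Applying Lemma 2.3(a) to $w-\psi\,Tw$, we see that $w$ is a limit of functions $\tilde w\in\mathcal N(Z')$ that equal $Tw$ near $0$. Fix such a function. For small $h$, (3.2) and (3.3) give
$$|\tilde w|_h=|Tw|_h\le C\varepsilon .$$
By Lemma 2.3(b), there is a function $\varphi$ with $\|\varphi\|\le C\varepsilon$ that has the same $m$-jets as $\tilde w$ on $Y_h$ and vanishes near $Z'$. Then $\tilde w-\varphi\in\mathcal N(X_h)$, so
$$\limsup_{h\to0}\|Q_hw-w\|\le\|w-\tilde w\|+C\varepsilon .$$
Now let $\tilde w\to w$.

*Step 2: $v_h:=Q_h(f-w)$ tends to zero.* The family $v_h$ is bounded in $\mathcal H$. By Lemma 2.4 there is, for each $h$, a polynomial $p\in\mathbb P_d$ with $\|v_h-p\|_{(h)}\le C$. The $m$-jets of $v_h$ vanish on $Y_h$, so $|p|_h\le C$. For $|b|\le n$ and $|b'|\le m$, estimate (3.4) yields
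$$|\partial^bv_h(0)|\le|\partial^b(v_h-p)(0)|+b!\,|p_b|\le Ch^{\nu-|b|}\longrightarrow0 .$$
Every weak limit point of $v_h$ as $h\to0$ therefore lies in $\mathcal N_{e_1}$. Since $f-w$ is orthogonal to that space,
$$\|v_h\|^2=\langle f-w,v_h\rangle\longrightarrow0 .$$

*Step 3: the residual is far from every polynomial.* Steps 1 and 2 give $\limsup_{h\to0}\|u_h-w\|\le C\varepsilon$. The functional $v\mapsto\partial^\beta v(0)$ is continuous. We can thus fix $\varepsilon>0$ so that
$$|\partial^\beta u_h(0)|\ge\tfrac12\,\beta!\,|w_\beta|\qquad\text{for all small }h.$$

Let $p\in\mathbb P_d$ satisfy $\|u_h-p\|_{(h)}\le1$. Then $|\partial^\beta u_h(0)-\beta!\,p_\beta|\le h^{\nu-|\beta|}$, so $|p_\beta|\ge|w_\beta|/4$ for small $h$. The $m$-jets of $u_h$ vanish on $Y_h$. Hence (3.4) and (3.2) imply
$$\|u_h-p\|_{(h)}\ge|p|_h\ge\frac{|w_\beta|}{4C}\,\varepsilon^{|\beta'|-m}.$$
Consequently $\operatorname{osc}_h(u_h)\ge c_0>0$ for all small $h$.

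*Step 4: conclusion.* By Lemma 2.4, $\operatorname{osc}_h(f)\to0$. Thus $\operatorname{osc}_h(\Pi_{X_h}f)\ge c_0/2$ for small $h$, and (2.1) proves the Hölder estimate.

For $0<\theta<d+1-\nu$, the Sobolev estimate follows from the embedding $H^{s+\theta}\subset\Lambda^{\nu+\theta}$. Fix one such exponent $\theta_0$. For $\theta>\theta_0$, use
$$\|v\|_{H^{s+\theta_0}}\le\|v\|_{H^s}^{1-\theta_0/\theta}\,\|v\|_{H^{s+\theta}}^{\theta_0/\theta}$$
together with $\|\Pi_{X_h}f\|\le\|f\|$. ∎

**Corollary 3.7** (Exact growth). *Let $N\ge2$, let $k$ be a translation invariant Sobolev kernel with $\nu>m+1$, and let $f\in\mathcal H$ with $f\not\equiv0$ on a ball $B$. Take suprema over the $h$-separated sets $X\subset B$. Then, as $h\to0$,*

$$\sup_X\|\Pi_Xf\|_{\Lambda^t(B)}\asymp h^{\nu-t}\quad(\nu<t\le d+1),\qquad \sup_X\|\Pi_Xf\|_{H^{s+\theta}}\asymp h^{-\theta}\quad(0<\theta<\nu-m).$$

*The same holds for finite $h$-separated $X\subset\mathbb R^N$ with the norm of $\Lambda^t(\mathbb R^N)$.*

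*Proof.* Combine Theorem 3.6 for $Z=\emptyset$ with Theorem 2.5, noting that $d+1\le\nu+1<2\nu-m$. ∎

### 3.5 Nested node sequences

An optimization method accumulates its nodes. Since Theorem 3.6 allows a prescribed set $Z$, the lower bound carries over to nested sets.

**Corollary 3.8** (Generic divergence). *Let Assumption 3.1 hold with $Z=\emptyset$. For a residual set of sequences $(x_i)\in B^{\mathbb N}$, in the product topology, the points $x_i$ are distinct and dense in $B$, and*

$$\sup_j\|\Pi_{\{x_1,\dots,x_j\}}f\|_{\Lambda^t(B)}=\infty\qquad\text{for every }t>\nu.$$

*Proof.* Fix a rational $t\in(\nu,d+1]$ and $M\in\mathbb N$. Let $G_{t,M}$ consist of the sequences with an initial segment of distinct points whose interpolant has $\Lambda^t(B)$-norm greater than $M$. The interpolant depends continuously in $\mathcal H$ on distinct nodes, and the Hölder norm is lower semicontinuous under uniform convergence. Hence $G_{t,M}$ is open.

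Call a finite set $Z\subset B$ exceptional if $u_Z=0$ on $B$. Two exceptional sets $Z_1,Z_2$ satisfy $\Pi_{Z_1}f=\Pi_{Z_1\cup Z_2}f=\Pi_{Z_2}f\ne0$. By linear independence, all exceptional sets contain a common point. Any initial segment can therefore be perturbed to a non-exceptional set of distinct points, and Theorem 3.6 extends this set to a sequence in $G_{t,M}$. Thus $G_{t,M}$ is dense.

Intersect these countably many sets with the residual set of dense sequences of distinct points. The embeddings between Hölder spaces give the claim for all $t>\nu$. ∎

## 4 Examples

### 4.1 A radial kernel without a uniform Lipschitz bound

Put $G_h(x,y):=\exp(-|x-y|^2/h^2)$. Let $h_0:=1$ and $h_j:=2^{-j!}$ for $j\ge1$, and define

$$k:=\sum_{j\ge0}\lambda_jG_{h_j},\qquad\lambda_j:=2^{-j}h_j^3,\qquad f(x):=x_1^2e^{-|x|^2}.$$

The derivatives of the $j$-th summand up to order three are $O(2^{-j})$. Hence $k$ is a radial, strictly positive definite $C^3$ kernel whose derivatives up to order three are bounded. It satisfies the hypothesis of Theorem 2.1, which is that of [1, Theorem 2.3].

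We use Aronszajn's theorem [13]: the native space of a sum of two kernels consists of the sums $v_1+v_2$ of elements of the two native spaces, and the squared norm is the minimum of $\|v_1\|^2+\|v_2\|^2$ over all such decompositions. The function $f$ is a combination of $G_1(0,\cdot)$ and $\partial_{x_1}^2G_1(0,\cdot)$, so $f\in\mathcal H$.

**Theorem 4.1** (Optimality of the exponent $1/2$). *Let $N\ge1$ and $m=1$. For this kernel and target there are two-point sets $X_j$, shrinking to $0$, such that the $\alpha$-Hölder seminorm of $\nabla\Pi_{X_j}f$ on the unit ball tends to infinity for every $\alpha\in(1/2,1]$.*

*Proof.* Let $j$ be large, and put
$$h:=h_j,\qquad\rho:=h_{j-1}h^{1/2}=h^{1/2+1/j},\qquad X_j:=\{\pm\rho e_1\},\qquad S:=\Pi_{X_j}f .$$

On $X_j$, the function $f-\rho^2G_1(0,\cdot)$ has value zero and gradient $O(\rho)$. After the substitution $x=hy$, these data have size $O(\rho h)$, and the nodes are at distance $2\rho/h\to\infty$. The Hermite Gram matrix of $G_1$ at the rescaled nodes tends to a positive diagonal matrix. The data therefore have an interpolant of norm $O(\rho h)$ in the native space of $G_h$. By minimality of $S$,

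$$\|S\|\le\rho^2+C\rho h\lambda_j^{-1/2}\le C'\rho h\lambda_j^{-1/2}=C'2^{j/2}h_{j-1}.$$

Split $k$ into the summands with index $i<j$ and those with $i\ge j$, and let $S=S_1+S_2$ be the minimal decomposition. For large $j$, the reproducing property gives

$$\|\partial_1^2S_1\|_\infty\le\Big(12\sum_{i<j}\lambda_ih_i^{-4}\Big)^{1/2}\|S\|\le C2^{j/2}h_{j-1}^{1/2}\le\tfrac12,$$

$$\|S_2\|_\infty\le\Big(\sum_{i\ge j}\lambda_i\Big)^{1/2}\|S\|\le C_0\rho h .$$

The values of $\partial_1S=\partial_1f$ at the two nodes differ by at least $3\rho$, while those of $\partial_1S_1$ differ by at most $\rho$. Hence $|\partial_1S_2(z)|\ge\rho$ at one node $z$. The mean value theorem gives a point $z'$ between $z$ and $z+4C_0he_1$ with $|\partial_1S_2(z')|\le\rho/2$. Therefore

$$\frac{|\partial_1S(z)-\partial_1S(z')|}{|z-z'|^\alpha}\ge\frac{\rho/2-2C_0h}{(4C_0h)^\alpha}\ge c\,h^{1/2+1/j-\alpha}\longrightarrow\infty. \qquad∎$$

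Thus [1, Theorem 2.3] does not hold as stated. The native spaces of the three kernels used in [1] embed into $C_b^2$. For them the uniform Lipschitz property holds with a different constant, so its use in the convergence analysis is unaffected.

### 4.2 The quadratic Matérn and second-order Wendland kernels

These are the kernels of the two PDE-constrained experiments in [1]. For every shape parameter, both are translation invariant Sobolev kernels with $\nu=5/2$ [12, Theorems 6.13 and 10.35]. By Sobolev embedding, the Hessians of the interpolants of $f\in\mathcal H$ are uniformly $1/2$-Hölder continuous.

Let $m=1$, $N\ge2$ and $f\not\equiv0$ on $B$. Corollary 3.7 gives

$$\sup_{X\subset B\ h\text{-separated}}\|\Pi_Xf\|_{C^{2,\alpha}(B)}\asymp h^{1/2-\alpha},\qquad\tfrac12<\alpha\le1 .$$

In particular, the worst Lipschitz constant of the surrogate Hessian has order $h^{-1/2}$, even for an analytic objective. In suitable coordinates this order is attained by at most one fixed node together with the three nodes

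$$0,\qquad he_1,\qquad 2he_1+\varepsilon h^{3/2}e_N .$$

### 4.3 Two cases in which smoothness helps

The next statement shows that neither (a) nor the inequality in (b) can be removed from Assumption 3.1. Its first part is a consequence of [8]. Its second part is a weak analogue of [9], obtained by Widman's hole-filling technique [14].

**Theorem 4.2** (Uniform gains). *Let $k$ be the Matérn kernel with $s\in\mathbb N$ and $\nu>m$. Let $B$ be a ball and $f\in H^{2s}(\mathbb R^N)$. Then $\sup_{X\subset B}\|\Pi_Xf\|_{\Lambda^t(B)}<\infty$ in each of the following cases:*

*(a) $N=1$ and $t=\nu+1/2$;*

*(b) $N\ge3$ is odd, $\nu=m+1/2$, and $t=\nu+\theta$ for some $\theta=\theta(N,m)>0$.*

*Proof.* See Appendix B. ∎

For the quadratic Matérn kernel and smooth targets, the second derivative of the surrogate is thus uniformly Lipschitz in one variable. In two or more variables this fails for every target that is not identically zero on $B$.

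## 5 Conclusion and outlook

For Sobolev kernels with $N\ge2$ and $\nu>m+1$, the native space estimate already gives the best node-independent Hölder exponent, and it does so for each nonzero target separately. An analysis of the trust-region method that needs uniformly Lipschitz surrogate Hessians must therefore use a smoother kernel than those of Section 4.2, or use information about the geometry of the nodes. Assumptions on the smoothness of the objective alone do not give such a bound for all node sets.

Our nodes are chosen adversarially and depend on the target. We do not show that the algorithm of [1] generates them, and it would be useful to know whether its line searches can. We have also not determined the exact growth for $N=1$ or for $\nu\le m+1$.

## References

1. S. Ullmann, T. Ehring, R. Herkert, B. Haasdonk. A trust-region framework for optimization using Hermite kernel surrogate models. arXiv:2507.01729, 2025.
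2. R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68, 1999.
3. T. Karvonen, G. Santin, T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
4. F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24, 2006.
5. T. Hangelbroek, C. Rieger. Extending error bounds for radial basis function interpolation to measuring the error in higher order Sobolev norms. *Math. Comp.* 94, 2025.
6. T. Hangelbroek, C. Rieger, G. B. Wright. Kernel approximation beyond the native space – with applications to approximation on manifolds. arXiv:2606.28564, 2026.
7. T. Wenzel. Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808, 2026.
8. A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Math.* 187, 2001.
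9. S. Mayboroda, V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.* 196, 2014.
10. A. Israel. A bounded linear extension operator for $L^{2,p}(\mathbb R^2)$. *Ann. of Math.* 178, 2013.
11. S. Gugercin, A. C. Antoulas, C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30, 2008.
12. H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.
13. N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.
14. K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.
15. S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.

## A Proof of Theorem 2.5

If $g\in L^2$ has frequencies in $|\xi|\le\lambda$ with $\lambda\ge1/h$, then

$$\sum_{x\in X}|g(x)|^2\le C\lambda^N\|g\|_{L^2}^2 . \tag{A.1}$$

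Indeed, $g$ is reproduced by convolution with a Schwartz function at scale $1/\lambda$. Hence
$$|g(x)|^2\le C\lambda^N\int|g(y)|^2(1+\lambda|x-y|)^{-N-1}\,dy,$$
and the sum of these weights over $x\in X$ is bounded.

For $v\in H^s$, write $v=v^\flat+\sum_{j\ge1}v_j$. Here $v^\flat$ has frequencies $|\xi|\le1/h$, and $v_j$ has frequencies $2^{j-1}/h<|\xi|\le2^j/h$. For $|a|\le m$, estimate (A.1) gives

$$\Big(\sum_{x\in X}|h^{|a|}\partial^av_j(x)|^2\Big)^{1/2}\le C\,2^{-j(\nu-m-\theta)}h^{\nu-\theta}\|v\|_{H^{s-\theta}} .$$

Sum over $j$, and let $\varphi$ be the function from Lemma 2.3(b) with the $m$-jets of $v-v^\flat$ on $X$. Then $\|v^\flat+\varphi\|\le Ch^{-\theta}\|v\|_{H^{s-\theta}}$ and $v-v^\flat-\varphi\in\mathcal N(X)$. For $S:=\Pi_Xf$ it follows that

$$|\langle S,v\rangle|=|\langle S,v^\flat+\varphi\rangle|\le Ch^{-\theta}\|f\|\,\|v\|_{H^{s-\theta}} .$$

The inner product is a Fourier integral with a weight comparable to $(1+|\xi|^2)^s$. Duality therefore yields $\|S\|_{H^{s+\theta}}\le Ch^{-\theta}\|f\|$.

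For the Hölder bound, choose $\theta$ with $t-\nu<\theta<\nu-m$. Splitting the integral at $|\xi|=1/h$ and using the Cauchy–Schwarz inequality, we get

$$\|S\|_{\Lambda^t}\le C\int(1+|\xi|)^t|\widehat S(\xi)|\,d\xi\le Ch^{\nu-t}\big(\|S\|_{H^s}+h^\theta\|S\|_{H^{s+\theta}}\big)\le Ch^{\nu-t}\|f\|. \qquad∎$$

## B Proof of Theorem 4.2

Normalize $\|f\|_{H^{2s}}=1$, and write $S:=\Pi_Xf$ and $u:=u_X$. The derivatives of $f$ up to order $s$ are bounded. The distribution $(1-\Delta)^sS$ is a combination of the $\partial^a\delta_x$ with $x\in X$ and $|a|\le m$. All constants below are independent of $X$.

**(a)** Enlarge $B$ by one on each side to an interval $I$. Form a knot sequence $(t_i)$ in which the endpoints of $I$ have multiplicity $s$ and the nodes have multiplicity $m+1\le s$. Let $M_i$ be the B-splines of order $s$ on these knots, normalized by $\int M_i=1$. Shadrin's theorem [8], in its Gram matrix form, states that every $g$ in their span satisfies

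$$\|g\|_{L^\infty(I)}\le C_s\max_i\Big|\int gM_i\Big|. \tag{B.1}$$

Expand $(1-D^2)^sS$ and integrate $s$ times on $I$. This gives $S^{(s)}=g+G$, where $g$ is such a spline and $G$ is a fixed combination of the functions $D^{2i-s}S$ with $0\le i<s$. Negative powers of $D$ denote iterated integrals from the left endpoint. As $2i-s\le s-2$, we have $\|G\|_{L^\infty(I)}\le C$.

Next, $\int u^{(s)}M_i=s!\,[t_i,\dots,t_{i+s}]u$. This divided difference vanishes if all its knots lie in $X$. Otherwise $t_{i+s}-t_i\ge1$, and it is bounded by $C\|u^{(s-1)}\|_\infty\le C$. Since $g=f^{(s)}-u^{(s)}-G$, estimate (B.1) bounds $g$. Hence $S^{(s)}$ is uniformly bounded on $I$, and $s=\nu+1/2$.

**(b)** Here $n=m$ and $s\ge2$. Up to a constant factor,
$$\langle u,v\rangle=\sum_{i=0}^s\binom si\int\nabla^iu\cdot\nabla^iv .$$
Translate a node to the origin. Since $N$ is odd, Hardy's inequality
$$\int|v|^2|x|^{-2l}\le\frac4{(N-2l)^2}\int|\nabla v|^2|x|^{2-2l}$$
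holds on $C_c^\infty(\mathbb R^N\setminus\{0\})$ for every integer $l$. Iteration and Lemma 2.3(a) give

$$\sum_{i=0}^s\int|\nabla^iv|^2|x|^{2i-2s}\le C\int|\nabla^sv|^2\qquad\text{for }v\in\mathcal N(\{0\}). \tag{B.2}$$

Let $F(r)$ be the left-hand side for $v=u$, integrated over $B(0,r)$ only. Then $F\le C$. For $r\le1$, take a cutoff $\chi$ that equals one on $B(0,r)$, is supported in $B(0,2r)$, and satisfies $|\nabla^i\chi|\le Cr^{-i}$. Since $\chi^2u\in\mathcal N(X)$,
$$|\langle u,\chi^2u\rangle|=|\langle f,\chi^2u\rangle|\le C\|\chi^2u\|_{L^2}\le Cr^2 .$$

The terms of order $i<s$ in $\langle u,\chi^2u\rangle$ are bounded by $Cr^2F(2r)$. The integrands $\nabla^su\cdot\nabla^s(\chi^2u)$ and $|\nabla^s(\chi u)|^2$ agree on $B(0,r)$, and their integrals over the remaining annulus are $O(F(2r)-F(r))$. Applying (B.2) to $\chi u$, we obtain
$$F(r)\le C\big(F(2r)-F(r)\big)+Cr^2 .$$
Thus $F(r)\le\frac C{C+1}F(2r)+r^2$. Iteration gives $F(r)\le Cr^{2\theta}$ for some $\theta\in(0,1/2)$. Consequently

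$$\int_{B(x,r)}|\nabla^sS|^2\le Cr^{2\theta} \tag{B.3}$$

for $x\in X$ and $r\le2$.

For arbitrary $x$, put $\delta:=\min\{1,\operatorname{dist}(x,X)\}$. For $\delta\le r\le1$, estimate (B.3) follows from the case of nodes, or from $\|S\|\le C$ if $\delta=1$. The components of $\nabla^sS$ solve $(1-\Delta)^sv=0$ in $B(x,\delta)$. For $r<\delta$, interior elliptic estimates therefore bound the integral in (B.3) by $C(r/\delta)^N\delta^{2\theta}\le Cr^{2\theta}$.

Hence (B.3) holds for all $x$ and all $r\le1$. Poincaré's inequality yields
$$\inf_{p\in\mathbb P_{s-1}}\|S-p\|_{L^2(B(x,r))}\le Cr^{N/2+\nu+\theta}.$$
The exponent $\nu+\theta$ is not an integer and is less than $s$. By Campanato's theorem [15], this estimate and $\|S\|_\infty\le C$ imply $\|S\|_{\Lambda^{\nu+\theta}(B)}\le C$. ∎
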